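# What Does a Causal Mask Cost In-Context Dimensionality Reduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision language models appear to compress in-context images into a few dimensions. De Senneville et al. (2026) explain this with a linear attention circuit, which they analyze without a causal mask and with at least one dimension per example. We determine what the same weights compute with the mask, a fixed number $k$ of dimensions, and an arbitrarily long context. (1) At polylogarithmic depth, the circuit runs the Hebbian/anti-Hebbian recursion of Pehlevan, Hu and Chklovskii. (2) This recursion finds the principal subspace from almost every initialization, with no independence assumption on the examples. (3) On $M$ independent examples, it learns the $r$-th principal direction at the usual rate $M^{-1/2+o(1)}$ if and only if $\lambda_{k+1}\le\lambda_r/2$. (4) For two classes in dimension $D$ with signal strength $\alpha$, the mask raises the required context length from $D^{1+o(1)}$ to $D^{1+1/(2\alpha)+o(1)}$.

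## 1 Introduction

To classify a query in context, a model needs a space in which to compare it with the support examples. De Senneville et al. (2026) find such a space in large vision language models (LVLMs). It has about ten effective dimensions and forms without using the labels. They propose that attention builds it by gradient descent on the Gram error $\|Z^\top Z-X^\top X\|_F^2$ between the inputs $X$ and the compressed states $Z$.

Two assumptions separate that explanation from the observation. First, every token attends to every other token, although the models are causal. The authors call this their strongest assumption. Second, there are at least as many compressed dimensions as examples, although their measured dimension barely changes between 10 and 17 images.

Dropping both assumptions changes the problem. With fewer dimensions than examples, the circuit must choose what to discard. With a mask, early tokens must choose before seeing the data, and all later tokens attend to their choices. We ask whether the circuit recovers from these early errors, and how quickly.

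**We make three contributions.** (I) We identify the algorithm that the masked circuit runs (Theorem 1). (II) We prove its global convergence to principal component analysis (PCA) (Theorem 2). (III) We find the exact exponents that the mask costs, both in accuracy (Theorem 3) and in context length (Theorem 4).

## 2 Related Work

**Transformers and PCA.** Besides the circuit studied here, attention has been shown to implement power iteration (He et al., 2025) and to recover a principal component (Maulen-Soto & Boyer, 2026). For linear regression, Ding et al. (2024) showed that the fixed points of causal linear attention follow online gradient descent. Our fixed-point observation is the analogue of theirs for a nonconvex objective.

**Similarity Matching.** Pehlevan et al. (2015) derived recursion (2) below as a model of neural circuits and analyzed its local stability; see also Pehlevan et al. (2018). The closest result to Theorem 2 is that of Lipshutz & Lipshutz (2026), who prove global stability of its continuum limit. The invariant manifold and gradient structure used in Section B.3 come from their analysis. The flow on that manifold is also a dynamical low-rank approximation in the sense of Koch & Lubich (2007).

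To our knowledge, global convergence of the recursion itself was unknown, even for independent samples. It does not follow from the continuum limit: the recursion inverts a matrix that can degenerate, and its errors could steer it toward a saddle.

**Stochastic Approximation.** We use the ODE method (Benaïm, 1999) and the invariant cones of stable manifold theory. Saddles are usually excluded by assuming exciting noise (Pemantle, 1990) or exact gradients (Panageas et al., 2019). We assume neither. It is classical that a step size $c/t$ can limit a convergence rate; see Balsubramani et al. (2013) for PCA. Streaming PCA with tuned steps is nearly optimal (Allen-Zhu & Li, 2017). In our circuit the effective step is fixed by the mask and cannot be tuned through the learning rate.

## 3 Preliminaries

### 3.1 Setting

**Circuit.** Token $t$ holds an input $x_t\in\mathbb R^D$ and a compressed state in $\mathbb R^k$, where $1\le k<D$. We keep the weights of de Senneville et al.,
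$$W_{KQ}=\operatorname{diag}(I_D,-I_k),\qquad W_{OV}=\eta\operatorname{diag}(0,I_k),$$
and let each token average over its predecessors:
$$z_t^{(\ell+1)}=z_t^{(\ell)}+\frac{\eta}{t-1}\sum_{s<t}z_s^{(\ell)}\Big(x_s^\top x_t-z_s^{(\ell)\top}z_t^{(\ell)}\Big).\tag{1}$$

**Initialization.** The first $k$ tokens form a *prefix* $(x_s,z_s)_{s\le k}$, with $z_1,\dots,z_k$ linearly independent. They are never updated. The examples occupy positions $t>k$ and start from $z_t^{(0)}=0$. "Almost every prefix" refers to Lebesgue measure.

### 3.2 Motivation

Equation (1) has a unique fixed point, which can be found one token at a time:
$$A_t=\sum_{s\le t}z_sx_s^\top,\qquad B_t=\sum_{s\le t}z_sz_s^\top,\qquad F_t=B_t^{-1}A_t,\qquad z_{t+1}=F_tx_{t+1}\quad(t\ge k).\tag{2}$$
This is the recursion of Pehlevan et al., with Hebbian weights $A_t$ and anti-Hebbian weights $B_t$. The matrix $F_t$ is the encoder that the context applies to the next query.

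**The learning rate $\eta$ has disappeared, so tuning it cannot repair a defect of this fixed point.**

## 4 Principal Components through Causal Attention

### 4.1 Reaching the Fixed Point

**Theorem 1.** *Let $M>k$. Suppose that the solution of (2) satisfies $|x_t|,|z_t|\le R$ for $t\le M$, and $B_t\succeq\mu R^2tI$ for $k\le t<M$, where $\mu>0$. There is an absolute constant $C$ such that, if $L\ge C\mu^{-8}\log^4M$ and $\eta=1/(2R^2\sqrt L)$, then*
$$\max_{t\le M}|z_t^{(L)}-z_t|\le R\,e^{-\mu\sqrt L/8}.$$

### 4.2 Global Convergence

**Assumptions.** The examples $(x_t)_{t>k}$ form a bounded sequence, and
$$\Sigma_t:=\frac1t\sum_{k<s\le t}x_sx_s^\top\longrightarrow\Sigma.$$
The eigenvalues of $\Sigma$ satisfy $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_D>0$. We fix corresponding orthonormal eigenvectors $v_i$ and write $P=\sum_{i\le k}v_iv_i^\top$. The sequence need not be random.

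**Theorem 2.** *For every such sequence and almost every prefix, the states $z_t$ are bounded, $\inf_{t\ge k}\lambda_{\min}(B_t)/t>0$, and*
$$F_t^\top F_t\longrightarrow P.$$
*Moreover, for $X=(x_1,\dots,x_M)$ and $Z=(z_1,\dots,z_M)$,*
$$M^{-2}\|Z^\top Z-X^\top X\|_F^2\longrightarrow\sum_{j>k}\lambda_j^2 .$$

By the Eckart–Young theorem, no $k$-dimensional representation has a smaller limit, even one computed from the whole context. The exceptional prefixes cannot be removed. For instance, if all examples lie on coordinate axes, a zero column of $A_k$ stays zero.

Theorem 2 supplies constants $R$ and $\mu$ for Theorem 1 that do not depend on $M$. At any depth $L\ge\log^5M$, the output therefore differs from (2) by less than any inverse power of $M$.

**A causal circuit with $k$ dimensions and polylogarithmic depth performs PCA on long contexts.**

## 5 Why the Mask Is Costly

### 5.1 The Cost in Accuracy

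Without a mask, minimizing the Gram error gives PCA of the whole context. Its subspace error is $O(\|\Sigma_M-\Sigma\|)$. The masked circuit has a second source of error.

**Theorem 3.** *Under the assumptions of Section 4.2, suppose that $\|\Sigma_t-\Sigma\|\le t^{-\beta+o(1)}$ for some $0<\beta\le1$. For $r\le k$, let $\gamma_r=1-\lambda_{k+1}/\lambda_r$. Then, for almost every prefix,*
$$|F_t^\top F_tv_r-v_r|\le t^{-\min(\beta,\gamma_r)+o(1)}.$$
*If $\gamma_r<\beta$, the exponent is exact:*
$$|F_t^\top F_tv_r-v_r|=t^{-\gamma_r+o(1)}.$$

For bounded i.i.d. examples, Hoeffding's inequality gives $\beta=1/2$ almost surely. This yields the following rule.

**Corollary.** *Let the examples be bounded and i.i.d., with second moment $\Sigma$ as above. Draw the prefix independently from a density. Almost surely, the error on $v_r$ is at most $M^{-1/2+o(1)}$ if and only if $\lambda_{k+1}\le\lambda_r/2$.*

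For example, if $\lambda_{k+1}=0.9\lambda_r$, the error is $M^{-0.1+o(1)}$.

**To learn a direction at the usual statistical rate, the causal circuit needs one dimension for every eigenvalue larger than half of that direction's eigenvalue.**

### 5.2 The Cost in Context Length

We now let the input dimension grow. Fix $k$ and $\alpha>0$, and draw independent examples from two classes:
$$x_t=y_t\sqrt\alpha\,v+\omega_t,\qquad |v|=1,$$
where the label $y_t$ is a uniform sign and $\omega_t\sim\mathcal N(0,I_D)$ is independent of it.

The prefix is $(x_j,z_j)=\sqrt b\,(u_j,e_j)$, where $u_1,\dots,u_k$ is a uniformly random orthonormal frame. The choice $b=D$ gives prefix inputs the typical norm of an example.

**Theorem 4.** *Let $M=\lfloor D^p\rfloor$ for a fixed $p>0$, and let $D\to\infty$ in (2).*

1. *If $p<1+\frac1{2\alpha}$, then $F_Mv\to0$ in probability, for every choice of $b\ge D$. Any classifier that reads only the compressed states and the support labels has accuracy $1/2+o(1)$ on the next example.*
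2. *If $p>1+\frac1{2\alpha}$ and $b=D\log D$, then $|F_M^\top F_Mv-v|\to0$ in probability.*

In comparison, PCA of the examples recovers $v$ as soon as $M/D\to\infty$.

**The mask costs a factor $D^{1/(2\alpha)+o(1)}$ in context length, and no fixed number of extra dimensions removes it.**

## 6 Conclusion

The Gram-matching circuit still performs PCA when it is causal and has far fewer dimensions than examples. However, it forgets its early errors only at a polynomial rate, set by a ratio of eigenvalues. This gives one reason for a causal model to keep more dimensions than its task has classes.

**Future Work.** The threshold $\lambda_{k+1}=\lambda_r/2$ could be tested in trained models by varying the spectrum of the context. It would also be useful to know how much of the cost a recency bias removes.

**Limitations.** We study linear attention with prescribed weights, a fixed prefix, and no attention from a token to itself. The lower bounds concern the fixed point of this circuit and the deep networks that approximate it. They do not apply to all causal transformers. We do not show that trained LVLMs implement the circuit.

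## Supplementary Material Overview

- Sec. A: Depth (Theorem 1)
- Sec. B: Global Convergence (Theorem 2)
- Sec. C: Convergence Rate (Theorem 3)
- Sec. D: Context Length (Theorem 4)

The positive constants $c,C$ may change from line to line.

## A Proof of the Depth Bound

Rescale so that $R=1$, and note that $\mu\le1$. Put $T=\eta L=\sqrt L/2\ge1$. For a fixed token $t>k$, write $\langle\cdot\rangle$ for the average over $s<t$.

**Boundedness.** We show by induction that $|z_t^{(\ell)}|^2\le1+\eta\ell$ for all $t$ and all $\ell\le L$. Let $G_s=x_s^\top x_t$ and $H_s=z_s^{(\ell)\top}z_t^{(\ell)}$. Since $\eta(1+\eta L)\le1$, Cauchy–Schwarz gives
$$|z_t^{(\ell+1)}|^2-|z_t^{(\ell)}|^2\le\eta\big\langle2H_s(G_s-H_s)+(G_s-H_s)^2\big\rangle=\eta\langle G_s^2-H_s^2\rangle\le\eta .$$
Hence the states and the errors $e_t^{(\ell)}=z_t^{(\ell)}-z_t$ have norm at most $K=3\sqrt T$.

**Contraction.** Let $\widehat B=\langle z_s^{(\ell)}z_s^{(\ell)\top}\rangle$ and $\bar e=\langle|e_s^{(\ell)}|\rangle$. Then $(\mu-2\bar e)I\preceq\widehat B\preceq\eta^{-1}I$. Subtracting the fixed-point equation from (1) gives
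$$e_t^{(\ell+1)}=(I-\eta\widehat B)e_t^{(\ell)}+\eta\Big\langle e_s^{(\ell)}(G_s-z_s^\top z_t)-z_s^{(\ell)}e_s^{(\ell)\top}z_t\Big\rangle .$$
Therefore
$$|e_t^{(\ell+1)}|\le(1-\eta\mu)|e_t^{(\ell)}|+4K\eta\,\bar e.$$

Take $p=16K/\mu$. Since $\langle s^p\rangle\le2t^p/p$, each layer multiplies $\max_tt^{-p}|e_t^{(\ell)}|$ by at most $1-\eta\mu/2$. Thus
$$\max_{t\le M}|e_t^{(L)}|\le\exp\big(48\mu^{-1}\sqrt T\log M-\mu T/2\big).$$
This is at most $e^{-\mu T/4}$ once $\sqrt T\ge192\mu^{-2}\log M$. ∎

## B Proof of Global Convergence

**Proof outline.**

- **Balance.** An exact identity keeps $A_tA_t^\top$ close to $B_t^2$.
- **No collapse.** If $\lambda_{\min}(B_t)=o(t)$, the recursion expands volume superpolynomially. Only polynomial volume is available, so this happens on a null set.
- **Limit points.** Every other trajectory approaches the equilibria of an averaged flow.
- **Escape.** Equilibria that are not principal attract only a null set.

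The states $(A,B)$ with $B\succ0$ form an open convex subset $\mathcal S$ of a Euclidean space, of dimension $N$ say. The map from prefixes to $(A_k,B_k)$ is a surjective submersion, so it suffices to consider almost every initial state. Since every state can be represented by $k$ tokens, the estimates below also apply to trajectories started from any state at any later time.

### B.1 Balance. $A_tA_t^\top-B_t^2=O(t)$

Define
$$\Delta_t=A_tA_t^\top-B_t^2,\qquad d_t=|x_t|^2-|z_t|^2,\qquad q_t=z_t^\top B_{t-1}^{-1}z_t .$$
Because $A_{t-1}x_t=B_{t-1}z_t$, the cross terms cancel and
$$\Delta_t-\Delta_{t-1}=d_t\,z_tz_t^\top.\tag{3}$$
As $d_t$ is bounded above, $\Delta_t\preceq CB_t$. Hence
$$F_tF_t^\top=I+B_t^{-1}\Delta_tB_t^{-1}\preceq I+CB_t^{-1}.\tag{4}$$
Since $B_t$ increases, $F_t$, $z_t$, $d_t$ and $q_t$ are bounded. Using (3) again,
$$-CB_t\preceq\Delta_t\preceq CB_t,\qquad\|A_t\|+\|B_t\|+\|\Delta_t\|\le Ct.\tag{5}$$
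These constants are uniform over compact sets of starting states.

We also need four estimates:
$$\sum_{s\le t}q_s=O(\log t),\qquad q_t\to0,\qquad d_t\ge-Cq_t,\qquad\sum_{s\le t}d_s\ge(\lambda_{k+1}-o(1))\,t.\tag{6}$$

1. The first follows from $\det B_t=(1+q_t)\det B_{t-1}$ and (5).
2. Step $t$ decreases $\operatorname{tr}B^{-1}$ by $|B_{t-1}^{-1}z_t|^2/(1+q_t)\ge cq_t^2$. So $\sum q_t^2<\infty$.
3. By (4), $|x_t|^2\ge z_t^\top(I+CB_{t-1}^{-1})^{-1}z_t\ge|z_t|^2-Cq_t$.
4. Write $A_t=ZX^\top$. The matrix $B_t^{-1/2}Z$ has orthonormal rows, so (5) gives
$$\operatorname{tr}B_t-C\le\|B_t^{-1/2}A_t\|_F^2\le t(\lambda_1+\dots+\lambda_k)+o(t).$$
Now subtract from $\sum_{s\le t}|x_s|^2=t\operatorname{tr}\Sigma+o(t)$.

### B.2 No collapse. $\limsup\lambda_{\min}(B_t)/t>0$ almost everywhere

**Jacobian.** One step is the map $\mathcal T_x(A,B)=(A+zx^\top,B+zz^\top)$, where $z=B^{-1}Ax$. Variations satisfy $\delta z=B^{-1}(\delta A\,x-\delta B\,z)$. The identity $\det(I+UV)=\det(I+VU)$ therefore gives
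$$\det D\mathcal T_x=\frac{\det(B+dI-zz^\top)}{\det B},\qquad d=|x|^2-|z|^2.\tag{7}$$
This rational function is positive at $A=0$, so it vanishes only on a null set. Hence **preimages of null sets under finitely many steps are null.**

**Injectivity.** Call a step *regular* if $zz^\top\preceq B/4$ and $dI\succeq-B/4$. By (6), every trajectory has only finitely many irregular steps.

The map $\mathcal T_x$ is injective on the states where it is regular. Indeed, given the image $(A',B')$, the vector $z$ solves
$$B'z+(|x|^2-|z|^2)z=A'x$$
and lies in the convex set
$$\{z:\ zz^\top\preceq B'/4,\ \ (|z|^2-|x|^2)I\preceq B'/4\}.$$
On this set, the derivative of the left side is $B'+dI-2zz^\top\succeq B'/4$. So $z$ is unique, and it determines $(A,B)$.

**Volume growth.** At a regular step, (7) equals
$$\det(I+dB^{-1})\,\big(1-z^\top(B+dI)^{-1}z\big).$$
The second factor is at least $1-4q/3\ge e^{-2q}$. If $d\ge0$, the first factor is at least $\exp(cd/\lambda_{\min}(B))$, because $d/\lambda_{\min}(B)$ is bounded. If $d<0$, it is at least $e^{-Cq}$ by (6).

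Suppose that all steps after time $n$ are regular. The Jacobian $\mathcal J_t$ of the map from time $n$ to time $t$ then satisfies
$$\log\mathcal J_t\ge c\sum_{n<s\le t}\frac{(d_s)_+}{\lambda_{\min}(B_{s-1})}-C\log t.$$
Summation by parts and (6) give $\sum_{s\le t}(d_s)_+/s\ge c\log t$ for large $t$. Thus $\lambda_{\min}(B_t)=o(t)$ implies $\mathcal J_t/t^N\to\infty$.

Fix a compact subset of $\mathcal S$. Let $\Omega$ consist of its states at time $n$ whose later steps are all regular and for which $\lambda_{\min}(B_t)=o(t)$. Injectivity and (5) give
$$\int_\Omega\mathcal J_t\le Ct^N.$$
By Fatou's lemma, $\Omega$ is null. Taking countably many compact sets and times $n$, and pulling back to time $k$, proves the claim.

### B.3 Limit points are equilibria

**Averaging.** The normalized state $\theta_t=(A_t,B_t)/t$ obeys
$$\theta_t=\theta_{t-1}+\tfrac1tV(\theta_{t-1},x_tx_t^\top),\qquad V((A,B),Y)=(FY-A,\ FYF^\top-B),$$
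where $F=B^{-1}A$. Let $\Psi_{n,t}$ be the map $\theta_n\mapsto\theta_t$, and let $\varphi_\tau$ be the flow of $\dot\theta=V(\theta,\Sigma)$. Put
$$\epsilon_n=1/n+\sup_{t\ge n}\|\Sigma_t-\Sigma\|.$$

**Lemma 5.** *Fix $K\ge2$ and a compact set on which the flow exists up to time $\log K$. On this set, $\Psi_{n,t}-\varphi_{\log(t/n)}$ and its first derivative are $O(\epsilon_n)$ as $n\to\infty$, uniformly for $n\le t\le Kn$.*

*Proof.* While the iterates stay in a compact neighborhood of the flow lines, each step has size $O(1/n)$. The field $V$ is affine in $Y$ with smooth coefficients. The partial sums of $x_sx_s^\top-\Sigma$ over $(n,t]$ are $O(n\epsilon_n)$. Summation by parts therefore gives
$$\sum_{n<s\le t}\tfrac1s\big[V(\theta_{s-1},x_sx_s^\top)-V(\theta_{s-1},\Sigma)\big]=O(\epsilon_n).$$
The discrete Gronwall inequality yields the bound and shows that the iterates stay in the neighborhood. The pair $(\Psi_{n,t},D\Psi_{n,t})$ obeys a recursion of the same form, so the argument also applies to the derivative. ∎

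**The flow.** Set $S=F^\top BF$, $E=I-F^\top F$ and $\Delta=AA^\top-B^2$. Differentiation gives, everywhere on $\mathcal S$,
$$\dot\Delta=-2\Delta,\qquad\dot S=\Sigma-E\Sigma E-S.\tag{8}$$
On the invariant set $\mathcal M=\{\Delta=0\}$ we have $FF^\top=I$. So $\lambda_DI-B\preceq\dot B\preceq\lambda_1I-B$, and the flow exists there for all positive times.

On $\mathcal M$, the matrix $E$ is the orthogonal projector onto $\ker S$. Thus $\dot S$ is the image of $\Sigma-S$ under the orthogonal projection $Y\mapsto Y-EYE$. It follows that
$$f=\tfrac12\|\Sigma-S\|_F^2\quad\text{satisfies}\quad\dot f=-\|\dot S\|_F^2.$$

If $\dot S=0$, then $E\Sigma(I-E)=0$ and $(A,B)=(F\Sigma,F\Sigma F^\top)$. This is an equilibrium, at which the rows of $F$ span a $\Sigma$-invariant subspace.

The maps $(A,B)\mapsto(OAU^\top,OBO^\top)$, with $O,U$ orthogonal and $U\Sigma=\Sigma U$, are isometries that commute with the flow. Under these maps, the equilibria in $\mathcal M$ form finitely many compact orbits, and $f$ is constant on each. Let $\mathcal O_*$ be the orbit on which $F^\top F=P$.

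**Compactness.** Take a trajectory with $\limsup\lambda_{\min}(B_t)/t>c_0$, where $0<c_0<\lambda_D$. At a large time $n$ with $B_n\succeq c_0nI$, the state $\theta_n$ is within $o(1)$ of a fixed compact subset of $\mathcal M$, by (5). Lemma 5 then gives
$$\frac{B_{2n}}{2n}\succeq\Big(\frac{c_0+\lambda_D}2-o(1)\Big)I\succeq c_0I.$$
By induction and monotonicity of $B_t$, we obtain $B_t\succeq c_0tI/2$ for all $t\ge n$. So $(\theta_t)$ is precompact in $\mathcal S$, and its limit points lie in $\mathcal M$.

**Descent.** Let $a$ be a number that is not an equilibrium value of $f$. Every limit point $\theta$ with $f(\theta)\le a$ satisfies $f(\varphi_{\log2}\theta)<a$. By compactness and Lemma 5, for all large $n$,
$$f(\theta_n)\le a\ \Longrightarrow\ f(\theta_{2n})\le a,$$
and in that case $f(\theta_t)\le a+o(1)$ between these times.

Such numbers $a$ are dense, so $f(\theta_t)$ converges. Every limit point therefore satisfies $f(\varphi_{\log2}\theta)=f(\theta)$ and is an equilibrium. Since the steps tend to zero, $\theta_t$ approaches a single orbit.

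### B.4 Escape. $F_t^\top F_t\to P$ almost everywhere

We use an elementary cone estimate. Suppose that $a>a'\ge0$, $4\varepsilon<a-a'$, and nonnegative numbers $u_j,s_j$ satisfy
$$u_{j+1}\ge au_j-\varepsilon(u_j+s_j),\qquad s_{j+1}\le a's_j+\varepsilon(u_j+s_j).\tag{9}$$
Then
$$u_j\ge s_j\ \Longrightarrow\ u_{j+1}\ge(a-2\varepsilon)u_j\ge s_{j+1}.\tag{10}$$

Write $J_p=D_\theta V(p,\Sigma)$ at an equilibrium $p$.

**Lemma 6.** *Suppose that $J_p$ has an eigenvalue with positive real part at the points of an orbit $\mathcal O$. Then only a null set of initial states approaches $\mathcal O$.*

*Proof.* Let $\Pi_p$ be the spectral projector for all such eigenvalues. By symmetry, it is continuous on $\mathcal O$. For a large integer $K$, the matrix $D\varphi_{\log K}(p)=K^{J_p}$ stretches the range of $\Pi_p$ by at least $a$ and its kernel by at most $a'$, where $a>\max(a',1)$. These constants do not depend on $p$.

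The tangent space of $\mathcal O$ lies in $\ker J_p\subset\ker\Pi_p$. Hence $|\Pi_p(p'-p)|\le C|p'-p|^2$ for $p,p'\in\mathcal O$.

Let $\Omega$ be the set of states at time $n$ that stay within $\delta$ of $\mathcal O$ forever. Take two trajectories from $\Omega$. At time $n_j=K^jn$, let $\xi_j$ be their difference, and let $p_j$ be a point of $\mathcal O$ nearest to the first. Put
$$u_j=|\Pi_{p_j}\xi_j|,\qquad s_j=|(I-\Pi_{p_j})\xi_j|.$$
Then $u_j\le C(\delta+|\xi_j|^2)$. So there are constants $r_0,C_1$, independent of $\delta$, such that
$$u_j\ge s_j\ \text{ and }\ |\xi_j|\le r_0\quad\Longrightarrow\quad|\xi_j|\le C_1\delta.\tag{11}$$

Suppose that $|\xi_j|\le C_1\delta$. Lemma 5 and the mean value theorem give
$$\xi_{j+1}=\big(K^{J_{p_j}}+O(\delta+\epsilon_n)\big)\xi_j,\qquad p_{j+1}=p_j+O(\delta+\epsilon_n).$$
For small $\delta$ and large $n$, it follows that $|\xi_{j+1}|\le r_0$ and that (9) holds with $a-2\varepsilon>1$.

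If $0<|\xi_0|\le r_0$ and $u_0\ge s_0$, then (10) and (11) apply at every step. They force $u_j\to\infty$ while $|\xi_j|\le C_1\delta$, a contradiction. Each point of $\Omega$ is therefore the vertex of a truncated open cone that misses $\Omega$. By the Lebesgue density theorem, $\Omega$ is null. Take the union over large $n$ and pull back to time $k$. ∎

At an equilibrium outside $\mathcal O_*$, there are unit eigenvectors $u$ in the row space of $F$ and $u'$ in its kernel, with eigenvalues $\lambda<\lambda'$. Since $BFu=\lambda Fu$, the perturbation
$$(\delta A,\delta B)=(Fu\,u'^\top,\,0)$$
is an eigenvector of $J_p$ with eigenvalue $\lambda'/\lambda-1>0$. By Lemma 6, almost every trajectory approaches $\mathcal O_*$. Hence $F_t^\top F_t\to P$.

Finally, the points of $\mathcal O_*$ are equilibria. For each fixed $K$, Lemma 5 thus gives $\sup_{M/K\le t\le M}\|F_t-F_M\|\to0$. So $z_s^\top z_t-x_s^\top Px_t\to0$ uniformly for $s,t$ in this range. The remaining Gram entries are bounded and form a fraction $O(1/K)$ of all entries. Therefore
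$$\lim M^{-2}\|Z^\top Z-X^\top X\|_F^2=\lim M^{-2}\|X^\top(I-P)X\|_F^2=\sum_{j>k}\lambda_j^2.\qquad∎$$

## C Proof of the Convergence Rate

Write $v=v_r$, $\lambda=\lambda_r$ and $\gamma=\gamma_r\in(0,1)$. We consider trajectories that approach $\mathcal O_*$. The error to be estimated is $|Ev|$.

### C.1 Upper bound. $|Ev|\le t^{-\min(\beta,\gamma)+o(1)}$

Let $h=(\Sigma-S)v$ and $w=(h,\Delta)$, viewed as functions of $\theta$. Since $ES=-F^\top B^{-1}\Delta F$,
$$\lambda Ev=Eh-F^\top B^{-1}\Delta Fv.\tag{12}$$
Together with (8), this gives
$$\dot h=-h+\lambda^{-1}E\Sigma\big(Eh-F^\top B^{-1}\Delta Fv\big),\qquad\dot\Delta=-2\Delta.$$
Thus $\dot w=\mathcal L(\theta)w$ exactly, for a smooth matrix $\mathcal L$. In particular, slower principal directions add no forcing term.

On $\mathcal O_*$ we have $E=I-P$ and $E\Sigma F^\top=0$. There, $\mathcal L$ equals the symmetric matrix
$$\mathcal L_*=\operatorname{diag}\big(\lambda^{-1}(I-P)\Sigma-I,\ -2I\big).$$
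Its largest eigenvalue is $-\gamma$. Let $\Pi$ be the corresponding projector, whose range is the $\lambda_{k+1}$-eigenspace of $\Sigma$. Let $-\bar\gamma<-\gamma$ be the next distinct eigenvalue.

Solving the linear equation gives $w(\varphi_\tau\theta)=H_\tau(\theta)w(\theta)$, where $H_\tau$ is smooth near $\mathcal O_*$ and equals $e^{\tau\mathcal L_*}$ on it. By Lemma 5, for $n\le t\le2n$,
$$w(\theta_t)=\big((t/n)^{\mathcal L_*}+o(1)\big)w(\theta_n)+O(\epsilon_n),\qquad\epsilon_n\le n^{-\beta+o(1)}.\tag{13}$$
Iterating over dyadic times gives $|w(\theta_t)|\le t^{-\min(\beta,\gamma)+o(1)}$. By (12), $|Ev|\le C|w|$, which proves the upper bound.

### C.2 A dichotomy

Assume that $\gamma<\beta$, and choose $\gamma<\sigma_0<\sigma_1<\min(\beta,\bar\gamma)$. At times $n_j=2^j$, put
$$u_j=|\Pi w(\theta_{n_j})|,\qquad s_j=|(I-\Pi)w(\theta_{n_j})|+n_j^{-\sigma_1}.$$
By (13), these satisfy (9) with $a=2^{-\gamma}$, $a'=2^{-\sigma_1}$, and an $\varepsilon$ that tends to zero with $j$. There are two cases.

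- **$u_j\ge s_j$ for arbitrarily large $j$.** By (10), this holds for all large $j$, and $u_j\ge n_j^{-\gamma-o(1)}$. By (13), at all large times $|\Pi w|\ge t^{-\gamma-o(1)}$ and $|\Pi w|\ge c|w|$. Also $E\to I-P$, and $\Delta(\theta_t)=O(1/t)$ by (5). So (12) gives
$$\lambda|Ev|\ge|\Pi w|-o(|w|)-O(1/t)\ge t^{-\gamma-o(1)},$$
as required.
- **$u_j<s_j$ for all large $j$.** Then $s_{j+1}\le(a'+o(1))s_j$, so $|w(\theta_t)|\le t^{-\sigma_1+o(1)}$.

### C.3 Lower bound. The second case has measure zero

By Theorem 2 and Lemma 6, no eigenvalue of $J_p$ has positive real part on $\mathcal O_*$. So $\Lambda=2+\|K^{J_p}\|$, which does not depend on $p$, is $K^{o(1)}$ as $K\to\infty$. Fix an integer $K$ with $\Lambda K^{-\sigma_0}<K^{-\gamma}$.

For small $\delta$ and large $n$, the map $\Psi_{n,Kn}$ is $\Lambda$-Lipschitz on the $\delta$-neighborhood of $\mathcal O_*$. For pairs within a small fixed distance, this follows from the derivative bound in Lemma 5. For other pairs, it holds because the map barely moves either point. Lemma 5 also shows that $w\circ\Psi_{n,Kn}-H_{\log K}\,w$ is $O(\epsilon_n)$-Lipschitz there.

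Let $\Omega$ be the set of states at time $n$ that stay in this neighborhood and satisfy $|w(\theta_t)|\le\delta t^{-\sigma_0}$ for all $t\ge n$. Every trajectory in the second case belongs to $\Omega$ when $n$ is large enough.

Take two trajectories from $\Omega$. At time $n_j=K^jn$, let $\xi_j$ be their difference, and let $\zeta_j$ be the difference of their values of $w$. For large $n$, the preceding estimates give
$$|\xi_{j+1}|\le\Lambda|\xi_j|,\qquad\zeta_{j+1}=\big(K^{\mathcal L_*}+O(\delta)\big)\zeta_j+O\big(\delta n_j^{-\sigma_0}|\xi_j|\big).$$
Hence
$$u_j=|\Pi\zeta_j|,\qquad s_j=|(I-\Pi)\zeta_j|+n_j^{-\sigma_0}|\xi_j|$$
satisfy (9) with $a=K^{-\gamma}$, $a'=\Lambda K^{-\sigma_0}$ and $\varepsilon=O(\delta)$.

If $u_0>s_0$, then (10) gives $u_j\ge(a-2\varepsilon)^ju_0$. For small $\delta$, this contradicts $u_j\le2\delta n_j^{-\sigma_0}$. So no pair in $\Omega$ has $u_0>s_0$.

At a point of $\mathcal O_*$, the derivative of $w$ in the unit direction $(Fv\,v_{k+1}^\top,0)$ is $(-v_{k+1},0)$, which lies in the range of $\Pi$. For small $\delta$ and large $n$, each point of $\Omega$ is therefore the vertex of a truncated open cone on which $u_0>s_0$. This cone misses $\Omega$, so $\Omega$ is null by the density theorem. Taking the union over $n$ and pulling back proves Theorem 3. ∎

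## D Proof of the Context Length Threshold

Here $\Sigma=I+\alpha vv^\top$, and constants may depend on $k,\alpha,p$. Write
$$n_t=b+t-k,\qquad a_t=A_tv,\qquad m_t=F_tv=B_t^{-1}a_t .$$

### D.1 Concentration

Let $\tau$ be the first time $t>k$ at which one of the following fails:
$$D/2\le|x_t|^2\le2D,\qquad|z_t|\le\log D,\qquad B_t\succeq(n_t-n_t^{2/3})I.$$
Since $\Delta_k=0$, identity (3) gives $0\preceq\Delta_t\preceq2DB_t$ for $t<\tau$. As $B_t\succeq bI$,
$$I\preceq F_tF_t^\top\preceq(1+2D/b)I\preceq3I.\tag{14}$$

Up to time $\tau$, the vector $z_t$ is thus conditionally sub-Gaussian with a bounded constant, and its conditional second moment is at least $I$. Gaussian tail bounds control the first two conditions. Bernstein's inequality for martingales controls the third, with failure probability at most $Ce^{-cn_t^{1/3}}$ at time $t$. A union bound gives $\mathbb P(\tau\le M)=o(1)$.

For $t<\tau$, the increment $a_{t+1}-a_t=z_{t+1}x_{t+1}^\top v$ has bounded conditional second moment. Its conditional mean is
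$$F_t\Sigma v=(1+\alpha)B_t^{-1}a_t.\tag{15}$$

### D.2 Below the threshold. $m_M\to0$

By (15), the quantities $Q_t=\mathbb E\big[|a_t|^2\mathbf 1_{\tau>t}\big]$ satisfy
$$Q_{t+1}\le\Big(1+\frac{2(1+\alpha)}{n_t-n_t^{2/3}}\Big)Q_t+C,\qquad Q_k=\frac{kb^2}D.$$
Hence $Q_t\le C(b^2/D+b)(n_t/b)^{2+2\alpha}$. Since $b\ge D$,
$$\mathbb E\big[|m_M|^2\mathbf 1_{\tau>M}\big]\le\frac CD\Big(1+\frac MD\Big)^{2\alpha}.$$
This tends to zero when $p<1+1/(2\alpha)$.

Given the past and its own label, the next compressed state is Gaussian with mean $\pm\sqrt\alpha\,m_M$ and covariance $F_MF_M^\top$. On $\{\tau>M\}$ this covariance is at least $I$, so the two laws have total variation distance $O(|m_M|)$. This proves the first statement.

### D.3 Above the threshold. $|m_M|\to1$

Now $b=D\log D$, so (14) gives $F_tF_t^\top=I+o(1)$.

**Growth rate.** The sum of $t$ outer products of independent sub-Gaussian vectors in $\mathbb R^D$ differs from its mean by $O(\sqrt{tD}+D)$ in operator norm, with probability at least $1-2e^{-D}$ (Vershynin, 2018, Chapter 4). We add this bound to the definition of $\tau$. For $t<\tau$,
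$$F_t^\top B_tF_t=A_t^\top B_t^{-1}A_t\preceq\sum_{s\le t}x_sx_s^\top\preceq n_t\big(\Sigma+o(1)I\big).$$
Multiplying by $F_t$ on the left and $F_t^\top$ on the right gives
$$(1-o(1))I\preceq B_t/n_t\preceq I+\alpha m_tm_t^\top+o(1)I.\tag{16}$$

Put
$$\rho_t=\frac{|a_t|}{n_t},\qquad\hat a_t=\frac{a_t}{|a_t|},\qquad g_t=(1+\alpha)\,n_t\,\hat a_t^\top B_t^{-1}\hat a_t.$$
Then $1-o(1)\le g_t\le C$. For each fixed small $\delta>0$, (16) has two further consequences.

- **(a)** If $\rho_t\le\delta$, then $|m_t|\le\delta+o(1)$. Hence $g_t\ge(1+\alpha)/(1+\alpha\delta^2)-o(1)$.
- **(b)** If $\rho_t\le1+\alpha-\delta$, then $g_t\ge1+c_\delta$ for large $D$, where $c_\delta>0$.

To prove (b), suppose otherwise and pass to a limit $(\bar B,\hat a,m,\rho)$ of $(B_t/n_t,\hat a_t,m_t,\rho_t)$ with $g\le1$. Since $\bar B\preceq(1+\alpha)I$, the vector $\hat a$ must be an eigenvector of $\bar B$ with eigenvalue $1+\alpha$. By (16), this forces $|m|=1$. But $m=\rho\bar B^{-1}\hat a$, so $\rho=1+\alpha$, a contradiction.

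**Noise.** By (15),
$$|a_{t+1}|\ge\hat a_t^\top a_{t+1}=(1+g_t/n_t)|a_t|+\nu_{t+1},$$
where the $\nu_t$ are martingale differences with bounded variance. Let
$$\Gamma_t=\prod_{k\le s<t}(1+g_s/n_s)\ge c(n_t/b)^{3/4}.$$
The martingale $\sum_t\nu_t/\Gamma_t$, stopped at $\tau$, has variance $O(b)$. By Doob's inequality, its largest absolute value is $O(\sqrt b)$ in probability.

On the other hand, $|a_k|=b|F_kv|\ge\sqrt b\,(\log D)^{1/4}$ with probability $1-o(1)$, because the frame is uniformly random. So the noise is negligible against $|a_k|$. With probability $1-o(1)$, we obtain $|a_t|/\Gamma_t\ge(1-o(1))|a_s|/\Gamma_s$ for all $k\le s\le t\le M$. Equivalently,
$$\rho_t\ge(1-o(1))\,\rho_s\exp\sum_{s\le j<t}\frac{g_j-1}{n_j}.\tag{17}$$

**Conclusion.** Initially $\rho_k\ge D^{-1/2-o(1)}$. Choose $p'$ with $1+1/(2\alpha)<p'<p$, and take $\delta$ small. By (a) and (17), $\rho_t$ reaches $\delta$ before time $D^{p'}$. By (b), it then reaches $1+\alpha-\delta$ while $n_t$ grows by at most a constant factor.

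Apply (17) from the last time at which $\rho_t\ge1+\alpha-\delta$. By (b), this gives $\rho_M\ge1+\alpha-\delta-o(1)$. Then (16) gives
$$|m_M|\ge\frac{\rho_M}{1+\alpha+o(1)}\ge1-\delta-o(1).$$
Since $\delta$ is arbitrary, $|F_Mv|\to1$ in probability. Together with $F_MF_M^\top\to I$, this yields $|F_M^\top F_Mv-v|\to0$. ∎
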